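# A short proof of Nychka's average coverage theorem for periodic smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nychka showed that the average coverage probability of intervals centered on a cross validated periodic cubic smoothing spline is asymptotically determined by the sum of a normal variable and a randomly selected bias. We give a short, self-contained proof. As in the original, the knots are asymptotically uniform, the cross validation search has a lower limit, and the mean squared bias is asymptotically proportional to the square of the smoothing parameter. The independent, identically distributed errors now need only a finite variance. The proof rests on one estimate: the diagonal elements of the hat matrix, and of its square, are asymptotically constant. It uses no strong Gaussian approximation, no eigenvalue asymptotics and no earlier result on cross validation.

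Subject Classification: Primary 62G05, Secondary 62G15

Key Words and Phrases: Average coverage probability, generalized cross validation, periodic spline, leverage.

## SECTION 1

Suppose that we observe

$$Y_k=f(t_k)+e_k,\qquad k=1,\dots,n,$$

at knots $t_k\in[0,1]$, where the errors are independent draws from a fixed distribution with mean zero and variance $\sigma^2$. Let $\hat f$ be the periodic cubic smoothing spline tuned by generalized cross validation. Wahba (1983) put Bayesian intervals around $\hat f(t_k)$ and found by simulation that their coverage, averaged over the knots, is near the nominal level even when $f$ is fixed.

Nychka explained this in Mimeo Series No. 1699, which we call [N]. A journal version is Nychka (1988), but all our comparisons are with [N]. Let $\tau_n$ be a randomly selected knot, $\hat T$ an estimate of the mean squared error, and $z_{\alpha/2}$ the upper $\alpha/2$ point of the standard normal distribution. Theorem 5.1 of [N] says that

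$$P\left(|\hat f(\tau_n)-f(\tau_n)|\le z_{\alpha/2}\sqrt{\hat T}\right)-P\left(|\mathcal U|\le z_{\alpha/2}\right)\to0\tag{1.1}$$

uniformly in $\alpha$, where $\mathcal U$ is a standardized sum of a bias and a normal variable. The theorem assumes asymptotically uniform knots, a lower limit on the smoothing parameter, an expansion of the squared bias, and high moments of the errors. We prove (1.1) under the first three conditions and a finite variance.

Much of the proof in [N] lies in other papers. The consistency of $\hat T$ and of the selected smoothing parameter comes from the report later published as Nychka (1990). Nonnormal errors are handled by the Gaussian approximation of Cox (1984), parts of whose proof have to be adapted. A maximal inequality of Speckman (1983) is also needed.

We replace all of these by an estimate of the diagonal elements of the hat matrix and its square, which serves three purposes.

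1. It gives the traces that enter the risk.
2. It reduces the terms $e_k^2$ in the residual sum of squares to a multiple of $\sum e_k^2$. What remains has a variance that involves only $\sigma^2$.
3. It verifies Lindeberg's condition at every knot. This suffices, because (1.1) concerns one knot at a time.

The individual devices have precedents. The approximate value of the diagonal elements goes back to the equivalent kernel of Silverman (1984); see also Nychka (1995). Comparing a spline with the reproducing kernel of a $\lambda$-dependent inner product, through a quadrature inequality, is the method of Eggermont and LaRiccia (2006). Our comparison of the splines for two smoothing parameters is a variant of the calculation in Lemma A.1 of [N]. Splitting off the diagonal of a quadratic form, and bounding a supremum by the integral of a derivative, are standard. The contribution here is the way these are combined.

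We know of no other proof of (1.1), although there are neighboring results. Li (1986) and Krivobokova (2013) study the selected smoothing parameter. Shang and Cheng (2013) obtain pointwise normal limits for a nonrandom smoothing parameter. Sniekers and van der Vaart (2015) bound from below the fraction of knots covered by inflated credible intervals, for normal errors of known variance.

Section 2 describes the estimates and Section 3 defines $\mathcal U$. Section 4 states and proves the theorem from three lemmas, which are proved in Appendix A. The only limit theorems we take as known are the weak law of large numbers, Lindeberg's theorem, and the $n^{-1/2}$ rate for an empirical distribution function.

## SECTION 2

Let $\mathcal H$ be the space of functions $h$ of period one with $h'$ absolutely continuous and $h''\in L^2[0,1]$. For $\lambda>0$ the spline $f_\lambda$ minimizes

$$\frac1n\sum_{k=1}^n\big(Y_k-h(t_k)\big)^2+\lambda\int_0^1(h'')^2\tag{2.1}$$

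over $\mathcal H$. Bold letters denote vectors of values at the knots, and $\|\cdot\|$ is the Euclidean norm. The hat matrix is defined by $\mathbf f_\lambda=A(\lambda)Y$.

Let $L=\{\mathbf h:h\in\mathcal H\}$ and, for $y\in L$, let $q(y)=\inf\{n\int(h'')^2:\mathbf h=y\}$. Then $q$ is a nonnegative quadratic form, and $A(\lambda)Y$ minimizes $\|Y-y\|^2+\lambda q(y)$ over $L$. Diagonalizing $q$ gives the familiar fact that, in an orthonormal basis not depending on $\lambda$, the matrix $A(\lambda)$ is diagonal with entries

$$a_j(\lambda)=\frac1{1+\lambda\nu_j},\qquad 0\le\nu_j\le\infty.\tag{2.2}$$

The value $\nu_j=\infty$ belongs to $L^\perp$ and occurs only when knots are tied. In particular $0\le A\le I$ and $\lambda\,dA/d\lambda=-A(I-A)$.

Put

$$\mu(\lambda)=\tfrac1n\operatorname{tr}A(\lambda),\qquad S(\lambda)=\|(I-A(\lambda))Y\|^2,\qquad B(\lambda)=\|(I-A(\lambda))\mathbf f\|^2 .$$

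By (2.2), $S$ and $B$ are nondecreasing in $\lambda$, while $\mu$ and $\operatorname{tr}A^2$ are nonincreasing. Values at $\lambda=0$ and $\lambda=\infty$ are understood as limits.

The generalized cross validation function is

$$V(\lambda)=\frac{S(\lambda)}{n\,(1-\mu(\lambda))^2}.$$

Let $\hat\lambda$ be a measurable minimizer of $V$ over $[\lambda_n,\infty]$, where $\lambda_n$ is specified in Section 4. Set $\hat f=f_{\hat\lambda}$ and $\hat\mu=\mu(\hat\lambda)$. The estimates of the mean squared error and of $\sigma^2$ used in [N] are

$$\hat T=V(\hat\lambda)-\frac{S(\hat\lambda)}{n\,(1-\frac{37}{32}\hat\mu)},\qquad \hat\sigma^2=\frac{S(\hat\lambda)}{n\,(1-\hat\mu)}.\tag{2.3}$$

We will see that $\hat T>0$ with probability tending to one, so conventions on the remaining event do not matter.

## SECTION 3

Let $T_n(\lambda)=\frac1n\|\mathbf f_\lambda-\mathbf f\|^2$, so that

$$n\,ET_n(\lambda)=B(\lambda)+\sigma^2\operatorname{tr}A(\lambda)^2.\tag{3.1}$$

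Let $\lambda^o$ be a global minimizer of $ET_n$, and write

$$f^o=f_{\lambda^o},\qquad R=ET_n(\lambda^o),\qquad b_k=Ef^o(t_k)-f(t_k),\qquad s_k^2=\sigma^2[A(\lambda^o)^2]_{kk}/R .$$

When the knots are random they are independent of the errors, and these expectations are conditional on the knots.

Choose an index $J$ uniformly from $\{1,\dots,n\}$, independently of the data, and put $\tau_n=t_J$. With $\xi$ an independent standard normal variable, define

$$\mathcal U=b_J/\sqrt R+s_J\,\xi .\tag{3.2}$$

This has the distribution that $(f^o(\tau_n)-f(\tau_n))/\sqrt R$ would have under normal errors, and it is the variable in Theorem 5.1 of [N]. For equally spaced knots $s_k$ does not depend on $k$, and (3.2) is the independent sum in Lemma 3.1 of [N]. The sign given to the bias does not affect the distribution of $|\mathcal U|$.

## SECTION 4

Let $G_n$ be the empirical distribution function of the knots and $D_n=\sup_{0\le u\le1}|G_n(u)-u|$. Our assumptions are as follows.

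**G1:** The errors are independent and identically distributed, with mean zero and $0<\sigma^2<\infty$.

**G2:** $\lambda_n=o(n^{-4/9})$ and $D_n\lambda_n^{-1/4}\to0$.

**G3:** There are $\gamma>0$ and $\zeta_n\to0$, with $n^{4/9}\zeta_n\to\infty$, such that $B(\lambda)/(n\lambda^2)\to\gamma$ uniformly on $I_n=[\lambda_n,\zeta_n]$.

For random knots, the limits involving $D_n$ and $B$ need only hold in probability.

These conditions follow from F1–F3 of [N].

- G1 weakens the moment condition F1.
- The designed knots of [N] have $D_n=O(1/n)$, and a uniform random sample has $D_n=O_p(n^{-1/2})$. So G2 holds in both cases when $\lambda_n\asymp n^{-a}$ and $4/9<a<2$. The exponent in F2 is poorly legible in our copy. We read it as $a=8/5$, and its exact value in this range is immaterial.
- F3 asks for the expansion in G3 on all of $[\lambda_n,\infty)$. Since $B$ is bounded in $\lambda$, this can only be meant for small $\lambda$, and G3 is the part that we use. The remark after Lemma A.1 shows that, given G2, it holds for every nonconstant periodic $f$ with four derivatives in $L^2$.

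**Theorem 4.1**

*For the periodic spline (2.1), under G1–G3,*

$$\sup_{0<\alpha<1}\left|P\left(|\hat f(\tau_n)-f(\tau_n)|\le z_{\alpha/2}\sqrt{\hat T}\right)-P\left(|\mathcal U|\le z_{\alpha/2}\right)\right|\to0 .\tag{4.1}$$

**Corollary 4.1**

*Under the same assumptions, (4.1) holds with $\hat T$ replaced by $\hat\sigma^2\hat\mu$, or by Wahba's $\hat\sigma^2[A(\hat\lambda)]_{JJ}$, provided that $\mathcal U$ is replaced by $\sqrt{27/32}\;\mathcal U$.*

Corollary 5.1 of [N] prints the factor $27/32$. The square root is needed because, as in (2.3) of [N], this constant is a ratio of variances.

We first take the knots to be nonrandom. Write $A=A(\lambda^o)$ and $\mu=\mu(\lambda^o)$. Lemmas A.1 and A.3 give

$$\mu\to0,\qquad \frac{A_{kk}}{\mu}\to1,\qquad \frac{[A^2]_{kk}}{\mu}\to\frac34\quad\text{uniformly in }k,\tag{4.2}$$

$$\frac{\sigma^2\mu}{R}\to\frac{32}{27},\qquad \frac{\hat\lambda}{\lambda^o}\xrightarrow{P}1,\qquad \frac{\hat T}{R}\xrightarrow{P}1 .\tag{4.3}$$

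The theorem follows from these by a Slutsky argument and the central limit theorem.

**Proof of Theorem 4.1**

Put

$$\hat W=\frac{\hat f(\tau_n)-f(\tau_n)}{\sqrt{\hat T}},\qquad W=\frac{f^o(\tau_n)-f(\tau_n)}{\sqrt R}.$$

We first show that $\hat W-W\xrightarrow{P}0$. Let $a=a_j(\lambda^o)$ and $\hat a=a_j(\hat\lambda)$. By (2.2),

$$\hat a-a=(1-\hat\lambda/\lambda^o)(1-a)\,\hat a\qquad\text{and}\qquad \hat a\le a\max(1,\lambda^o/\hat\lambda).$$

Hence $|\hat a-a|\le\delta\,a(1-a)$, where $\delta=\max(\hat\lambda/\lambda^o,\lambda^o/\hat\lambda)-1\xrightarrow{P}0$. Therefore

$$\|\hat{\mathbf f}-\mathbf f^o\|^2\le\delta^2\|A(I-A)Y\|^2,\qquad E\|A(I-A)Y\|^2\le B(\lambda^o)+\sigma^2\operatorname{tr}A^2=nR .$$

So $\|\hat{\mathbf f}-\mathbf f^o\|^2/(nR)\xrightarrow{P}0$. Markov's inequality, applied to $J$ given the data, yields for each $\eta>0$

$$P\left(|\hat f(\tau_n)-f^o(\tau_n)|>\eta\sqrt R\right)\le E\min\left\{1,\frac{\|\hat{\mathbf f}-\mathbf f^o\|^2}{nR\eta^2}\right\}\to0 .$$

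Since $EW^2=1$ and $\hat T/R\xrightarrow{P}1$, it follows that $\hat W-W\xrightarrow{P}0$.

Next we compare $W$ with $\mathcal U$. Given $J=k$,

$$W=b_k/\sqrt R+s_kX_k,\qquad X_k=\sum_jw_{kj}\,e_j/\sigma,\qquad w_{kj}=A_{kj}\big/\sqrt{[A^2]_{kk}} .$$

Here $\sum_jw_{kj}^2=1$. Because $A$ is nonnegative definite, $|A_{kj}|\le\max_iA_{ii}$, and (4.2) gives $m_n=\max_{k,j}|w_{kj}|=O(\sqrt\mu)\to0$. For every $k$, the Lindeberg sum of $X_k$ at level $\eta$ is at most

$$\sigma^{-2}E\left[e_1^2\,;\,|e_1|>\eta\sigma/m_n\right]\to0.$$

Thus $X_{k_n}$ is asymptotically standard normal along every sequence $k_n$. Since the normal distribution function $\Phi$ is continuous, $\max_k\sup_x|P(X_k\le x)-\Phi(x)|\to0$. Averaging over $k$ gives

$$d_n=\sup_x|P(W\le x)-P(\mathcal U\le x)|\to0 .$$

Finally, (4.2) and (4.3) give $s_k^2\to\frac34\cdot\frac{32}{27}=\frac89$ uniformly in $k$. So for large $n$ the density of $\mathcal U$ is at most one, and for every $\eta>0$

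$$\sup_x|P(\hat W\le x)-P(\mathcal U\le x)|\le P(|\hat W-W|>\eta)+d_n+\eta .$$

The left side therefore tends to zero. The supremum in (4.1) is at most twice as large, which proves the theorem for nonrandom knots.

For random knots, every subsequence has a further subsequence along which the limits in G2 and G3 hold almost surely. Along it, the argument above applies conditionally on the knots. Hence the conditional version of the supremum in (4.1) tends to zero in probability. It is bounded by one, so taking expectations gives (4.1). ∎

**Proof of Corollary 4.1**

By Lemmas A.1 and A.3, either replacement for $\hat T$, multiplied by $27/32$ and divided by $R$, tends to one in probability. This is the only property of $\hat T$ used above. Apply the resulting statement with $z_{\alpha/2}\sqrt{32/27}$ in place of $z_{\alpha/2}$, which is allowed because the convergence is uniform. ∎

The theorem identifies the average coverage probability, but does not say that it tends to $1-\alpha$. We also make no claim about natural splines restricted to a subinterval, an extension that [N] outlines but leaves unproved.

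## REFERENCES

Cox, D. D. (1984). Gaussian approximation of smoothing splines. Technical Report 743, Department of Statistics, University of Wisconsin, Madison.

Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. In *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser. 51. arXiv:math/0612776.

Krivobokova, T. (2013). Smoothing parameter selection in two frameworks for penalized splines. *J. R. Statist. Soc. B* 75, 725–741.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* 14, 1101–1112.

[N] Nychka, D. A frequency interpretation of Bayesian "confidence" intervals for smoothing splines. Institute of Statistics Mimeo Series No. 1699, North Carolina State University.

Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* 83, 1134–1143.

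Nychka, D. (1990). The average posterior variance of a smoothing spline and a consistent estimate of the average squared error. *Ann. Statist.* 18, 415–428.

Nychka, D. (1995). Splines as local smoothers. *Ann. Statist.* 23, 1175–1197.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* 41, 2608–2638.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 898–916.

Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. arXiv:1504.07972.

Speckman, P. (1983). Efficient nonparametric regression with cross validated smoothing splines. Unpublished manuscript, cited in [N].

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. R. Statist. Soc. B* 45, 133–150.

## APPENDIX A

Throughout, the knots are nonrandom and G1–G3 hold. We write $A=A(\lambda)$ and $\mu=\mu(\lambda)$ for a general $\lambda$, and $x\sim y$ means $x/y\to1$. Let $\kappa=1/\sqrt8$.

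**Lemma A.1**

*Uniformly in $k$ and in $\lambda\in I_n$,*

$$nA_{kk}\sim\kappa\lambda^{-1/4},\qquad n[A^2]_{kk}\sim\tfrac34\kappa\lambda^{-1/4}.$$

*Consequently $n\mu\sim\kappa\lambda^{-1/4}$ and $\mu\to0$, uniformly on $I_n$.*

**Proof**

On $\mathcal H$ put $\langle g,h\rangle_\lambda=\int gh+\lambda\int g''h''$, with norm $\|\cdot\|_\lambda$. Thus $\|\cdot\|_0$ is the $L^2$ norm. Parseval's identity and the inequality $\sqrt\lambda\,\omega^2\le1+\lambda\omega^4$ give $\|h'\|_0\le\lambda^{-1/4}\|h\|_\lambda$. Integrating by parts,

$$\left|\int gh\,dG_n-\int gh\right|\le D_n\int|g'h+gh'|\le\varepsilon\|g\|_\lambda\|h\|_\lambda,\qquad \varepsilon=2D_n\lambda^{-1/4}.\tag{A.1}$$

By G2, $\varepsilon\to0$ uniformly on $I_n$.

Fix $k$ and let

$$K(t)=\sum_{j\in\mathbb Z}\frac{\cos2\pi j(t-t_k)}{1+\lambda(2\pi j)^4}.$$

Expanding in Fourier series shows that $\langle K,h\rangle_\lambda=h(t_k)$ for $h\in\mathcal H$. It also shows that $\|K\|_\lambda^2$ and $\|K\|_0^2$ equal $\sum_j(1+\lambda(2\pi j)^4)^{-p}$ for $p=1$ and $p=2$ respectively. Each sum is within one of the corresponding integral, and $\frac1{2\pi}\int_{\mathbb R}(1+x^4)^{-p}dx$ equals $\kappa$ for $p=1$ and $\frac34\kappa$ for $p=2$. As $\lambda\le\zeta_n\to0$,

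$$\|K\|_\lambda^2\sim\kappa\lambda^{-1/4},\qquad\|K\|_0^2\sim\tfrac34\kappa\lambda^{-1/4}.$$

Let $g$ be the spline fitted to the data vector with $n$ in position $k$ and zeros elsewhere, so that $g(t_j)=nA_{jk}$. The normal equations of (2.1) read

$$\int gh\,dG_n+\lambda\int g''h''=\langle K,h\rangle_\lambda\qquad(h\in\mathcal H).\tag{A.2}$$

Equivalently, $\langle g-K,h\rangle_\lambda=\int gh-\int gh\,dG_n$. Taking $h=g-K$ and using (A.1) gives $\|g-K\|_\lambda\le\varepsilon\|g\|_\lambda$, and hence $\|g-K\|_\lambda=O(\varepsilon)\|K\|_\lambda$. Therefore, using (A.1) once more in the second line,

$$nA_{kk}=\langle K,g\rangle_\lambda=\|K\|_\lambda^2+O(\varepsilon)\|K\|_\lambda^2,$$

$$n[A^2]_{kk}=\int g^2\,dG_n=\|K\|_0^2+O(\varepsilon)\|K\|_\lambda^2 .\tag{A.3}$$

This proves the two estimates. Since $G_n$ has a jump of size at least $1/n$, we have $D_n\ge1/(2n)$. So $\lambda^{-1/4}/n\le\varepsilon$, and $\mu\to0$. ∎

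*Remark (not needed for the theorem).* Let $f$ be nonconstant and periodic, with $f'''$ absolutely continuous and $f^{(4)}\in L^2$ having Fourier coefficients $c_j$. Then $g=f-Ef_\lambda$ satisfies (A.2) when $K$ is the function with coefficients $\lambda c_j/(1+\lambda(2\pi j)^4)$. For this $K$, both $\|K\|_\lambda^2$ and $\|K\|_0^2$ are asymptotic to $\lambda^2\int(f^{(4)})^2$ as $\lambda\to0$. Since $B(\lambda)/n=\int g^2dG_n$, the estimate (A.3) gives G3 with $\gamma=\int(f^{(4)})^2$.

For the next two lemmas define

$$r(\lambda)=\gamma n\lambda^2+\tfrac34\kappa\sigma^2\lambda^{-1/4}.$$

By (3.1), G3 and Lemma A.1,

$$n\,ET_n(\lambda)\sim r(\lambda)\quad\text{uniformly on }I_n.\tag{A.4}$$

The function $r$ is minimized at $\lambda^*=\big(3\kappa\sigma^2/(32\gamma n)\big)^{4/9}$, and

$$r(x\lambda^*)=r^*\psi(x),\qquad r^*=\tfrac{27}{32}\kappa\sigma^2(\lambda^*)^{-1/4},\qquad\psi(x)=\frac{x^2+8x^{-1/4}}9 .\tag{A.5}$$

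Note that $r^*\asymp n^{1/9}$, that $\lambda_n/\lambda^*\to0$, and that $\zeta_n/\lambda^*\to\infty$.

**Lemma A.2**

*Uniformly for $\lambda\in I_n$,*

$$S(\lambda)=(1-\mu)^2\|e\|^2+r(\lambda)\,(1+o_p(1)).$$

**Proof**

For a symmetric matrix $N$ let $\Delta_N=2\mathbf f^{\mathsf T}Ne+\sum_{j\ne k}N_{jk}e_je_k$. With $M=(I-A)^2$ and $\Delta(\lambda)=\Delta_M$,

$$S(\lambda)=B(\lambda)+\sum_kM_{kk}e_k^2+\Delta(\lambda).$$

By Lemma A.1, uniformly in $k$ and $\lambda$,

$$M_{kk}=1-2A_{kk}+[A^2]_{kk}=(1-\mu)^2+\big(\tfrac34+o(1)\big)\mu .$$

Since $\|e\|^2/n\xrightarrow{P}\sigma^2$, the first two terms of $S(\lambda)$ add up to $(1-\mu)^2\|e\|^2+r(\lambda)(1+o_p(1))$. It remains to show that $\sup_{I_n}|\Delta|/r\xrightarrow{P}0$.

The variables $e_i$ and $e_je_k$ $(j<k)$ are square integrable, centered and uncorrelated. Hence

$$E\Delta_N^2=4\sigma^2\|N\mathbf f\|^2+2\sigma^4\sum_{j\ne k}N_{jk}^2 .$$

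We apply this to $N=M$ and to $N=\lambda\,dM/d\lambda=2A(I-A)^2$. In both cases $\|N\mathbf f\|^2\le4B(\lambda)$ and $\sum_{j\ne k}N_{jk}^2\le4\operatorname{tr}A^2$. For the last bound when $N=M$, note that $M$ agrees with $-A(2I-A)$ off the diagonal. So both $E\Delta(\lambda)^2$ and $E[\lambda\Delta'(\lambda)]^2$ are at most $16\sigma^2\,nET_n(\lambda)$, which is $O(r(\lambda))$ by (A.4).

Since $|\lambda r'|\le2r$, there is a constant $C$ such that on $I_n$, for large $n$,

$$E|\Delta/r|\le Cr^{-1/2},\qquad E|(\Delta/r)'|\le Cr^{-1/2}/\lambda .$$

Bounding $\Delta/r$ by its value at $\lambda^*$ plus the integral of its absolute derivative, and using (A.5),

$$E\sup_{I_n}\frac{|\Delta|}r\le\frac C{\sqrt{r^*}}\left(1+\int_0^\infty\frac{dx}{x\sqrt{\psi(x)}}\right).$$

The integral is finite and $r^*\to\infty$. ∎

**Lemma A.3**

*We have $\lambda^o/\lambda^*\to1$ and $\hat\lambda/\lambda^*\xrightarrow{P}1$. Moreover*

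$$\frac{\sigma^2\mu(\lambda^o)}R\to\frac{32}{27},\qquad\frac{\hat\sigma^2\hat\mu}R\xrightarrow{P}\frac{32}{27},\qquad\frac{\hat T}R\xrightarrow{P}1 .$$

**Proof**

By (A.4) and Lemma A.2, both $nET_n(\lambda)$ and $nV(\lambda)-\|e\|^2$ equal

$$r^*\psi(\lambda/\lambda^*)\,(1+o_p(1))\quad\text{uniformly on }I_n,\tag{A.6}$$

with a nonrandom error term in the first case. In particular, both are asymptotic to $r^*$ at $\lambda^*$.

Monotonicity rules out minimizers beyond $I_n$. For $\lambda\le\lambda_n$,

$$nET_n(\lambda)\ge\sigma^2\operatorname{tr}A(\lambda_n)^2\sim\tfrac34\kappa\sigma^2\lambda_n^{-1/4}.$$

For $\lambda\ge\zeta_n$,

$$nET_n(\lambda)\ge B(\zeta_n)\sim\gamma n\zeta_n^2,$$

$$nV(\lambda)-\|e\|^2\ge S(\zeta_n)-\|e\|^2=r(\zeta_n)(1+o_p(1))-O_p(\zeta_n^{-1/4}).$$

Divided by $r^*$, each of the three lower bounds tends to infinity, the last in probability. Thus $\lambda^o\in I_n$ for large $n$, and $P(\hat\lambda\in I_n)\to1$.

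Comparing each minimizer with $\lambda^*$ in (A.6) gives $\psi(\lambda^o/\lambda^*)\le1+o(1)$ and $\psi(\hat\lambda/\lambda^*)\le1+o_p(1)$. The function $\psi$ decreases strictly to $\psi(1)=1$ and then increases strictly. So both ratios tend to one, and $nR\sim r^*$.

Lemma A.1 and (A.5) now show that $\sigma^2\mu(\lambda^o)/R$ and $\sigma^2\hat\mu/R$ tend to $32/27$, the latter in probability. By Lemma A.2, $S(\hat\lambda)/n\xrightarrow{P}\sigma^2$, and so $\hat\sigma^2\xrightarrow{P}\sigma^2$. Finally, (2.3) can be written as

$$\hat T=\frac{S(\hat\lambda)}n\cdot\frac{\hat\mu\,\big(\frac{27}{32}-\hat\mu\big)}{(1-\hat\mu)^2\big(1-\frac{37}{32}\hat\mu\big)}=\tfrac{27}{32}\,\sigma^2\hat\mu\,(1+o_p(1)),$$

and hence $\hat T/R\xrightarrow{P}1$. ∎
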